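# Optimal Estimation of Tail Features from a Time Series with a Fixed Top Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the tail index and extreme quantiles can be estimated when all observations above a fixed threshold are censored. With independent data they cannot be estimated consistently. We consider a stationary first-order autoregression with an unknown positive coefficient. Its innovations are nonnegative, have a bounded density with mass near zero, and have a tail with unknown Pareto exponent $\alpha>1$ and given second-order exponent $\beta$. First, we construct explicit estimators of the tail index and of sufficiently extreme quantiles that converge at the rate $n^{-\beta/(2\alpha+2\beta-\theta)+o(1)}$ for every fixed threshold. Here $\theta\in(0,\alpha)$ is the persistence exponent of the censored spells. Second, we prove that this exponent is minimax optimal at every model whose innovation density has a tail of Pareto order. For high thresholds it falls short of the uncensored exponent by an amount of the order of the censoring probability. Third, if the censoring probability is $o((\log n)^{-2})$, the largest hidden observations can be reconstructed, and fixed-$k$ inference about the tail index proceeds as without censoring. A slower polynomial rate for the tail index holds for positive linear processes with unknown, geometrically decaying coefficients.

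**Keywords:** top-coding, tail index, extreme quantile, minimax rate, persistence exponent

## 1 Introduction

The largest observations matter most in the study of inequality and risk, and they are often the ones that a dataset withholds. Surveys top-code earnings, administrative records stop at a contribution ceiling, and instruments saturate. This article asks how much information about the tail survives such censoring when the data are serially dependent. We determine the optimal exponent of convergence for the first-order autoregression, and we find that very little is lost.

Wang and Xiao (2020) study a random sample censored at a threshold $T$. They show that ignoring even a small censored fraction distorts tail inference, and they provide a likelihood estimator and fixed-$k$ confidence intervals. Their theory uses the condition of Hall (1982) that the survival function is $Cy^{-\alpha}$ up to a relative error of order $y^{-\beta}$. It requires $T$ to grow faster than $n^{1/(\alpha+2\beta)}$. Some growth is unavoidable, because a random sample says nothing about the shape of the distribution above $T$. In practice, however, the threshold does not respond to the sample size. In their Current Population Survey application it is 310,000 dollars for every subsample. Their concluding remarks allow dependent data provided that extremes do not cluster.

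We keep $T$ fixed and use the clusters as the source of information. Suppose that $Y_t=\rho Y_{t-1}+Z_t$ and that $\min(Y_t,T)$ is recorded. A shock of size $z$ keeps the series censored for about $\log(z/T)/\log(1/\rho)$ periods. It is tempting to convert each spell length into a shock size and to estimate the tail of the results. This targets the wrong parameter. Long spells are mostly produced by a succession of moderate shocks, and a spell survives $j$ periods with probability $\rho^{(\theta+o(1))j}$, where $\theta$ is strictly smaller than $\alpha$.

The large shocks can nevertheless be separated statistically from this background. Our main result, under the conditions of Sections 2 and 3, is that the minimax rate for the tail index $\xi=1/\alpha$ and for sufficiently extreme quantiles is
$$
n^{-\gamma+o(1)},\qquad \gamma=\frac{\beta}{2\alpha+2\beta-\theta}. \tag{1}
$$
If the shocks were observed directly, the optimal exponent would be $\beta/(\alpha+2\beta)$; see Hall and Welsh (1984) and Carpentier and Kim (2015). The cost of censoring is therefore the gap $\alpha-\theta$. We show that this gap has the order of the censoring probability when $T$ is large. Even when almost every observation is censored, $\gamma$ exceeds $\beta/(2\alpha+2\beta)$.

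Earlier work on incomplete tails relies on seeing further into the tail as the sample grows. This is the case under random censoring (Einmahl, Fils-Villetard and Guillou, 2008; Bladt and Rodionov, 2023) and when a vanishing fraction of extremes is missing (Xu, Davis and Samorodnitsky, 2022). Resnick and Stărică (1997) estimate the tail index of a fully observed autoregression. Zeger and Brookmeyer (1986) and Plevrakis (2021) estimate censored linear dynamics with Gaussian shocks. Closest in spirit is the recovery of a service time distribution from the busy periods of an infinite-server queue (Bingham and Pitts, 1999; Hall and Park, 2004), where overlapping durations must also be disentangled. To our knowledge, none of this work gives a rate for tail features under a fixed top code.

Our proofs use several known tools. Persistence exponents of autoregressions are studied by Hinrichs, Kolb and Wachtel (2020) and by Aurzada, Mukherjee and Zeitouni (2021). We use the time reversal of ladder epochs (Feller, 1971, Chapter XII), and Alsmeyer, Bostan, Raschel and Simon (2021) give related factorizations for autoregressions. Our exponential martingale is of the type used by Novikov and Kordzakhia (2008). The new step is to show that $\theta$ governs both the noise of an estimator and the information available to every estimator.

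The paper proceeds as follows. Section 2 constructs the estimator, and Section 3 shows that its rate is optimal. Section 4 treats fixed-$k$ inference, and Section 5 treats unknown linear dynamics. Section 6 concludes. Computational details and all proofs are in the Appendix.

## 2 The Renewal Estimator

The econometrician observes
$$
Y_t^0=\min(Y_t,T),\qquad t=1,\dots,n,
$$
where $T>0$ is fixed and known. Let $F$ be the distribution function of the innovations and let $\bar F=1-F$. Fix constants $\beta>0$ and $M>2$.

**Condition 1.** $Y_t=\rho Y_{t-1}+Z_t$ is stationary, the $Z_t$ are i.i.d., and $1/M\le\rho\le1-1/M$.

**Condition 2.** $Z_t\ge0$ has a density $f\le M$, and $F(z)\ge z^M/M$ for $0\le z\le1$.

**Condition 3.** For some $\alpha\in[1+1/M,M]$ and $C\in[1/M,M]$,
$$
\left|z^{\alpha}\bar F(z)/C-1\right|\le Mz^{-\beta}\qquad\text{for all } z\ge1 .
$$

Let $\mathcal P$ denote the class of models $P=(\rho,F)$ satisfying these conditions. Condition 2 requires some mass near zero but lets the density vanish there polynomially. Condition 3 is Hall's condition with a finite mean. For suitable $M$ and $\beta$, each of the four simulation designs of Wang and Xiao (2020) is an admissible $F$. The distribution of $Y_t$ has the same tail index $\xi=1/\alpha$ as $F$ (Lemma 2), and we write $Q$ for its quantile function.

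Define
$$
\pi_j=\mathbb P(Y_1\ge T,\dots,Y_j\ge T\mid Y_0=T),\qquad
\theta=\lim_{j\to\infty}\frac{\log\pi_j}{j\log\rho}.
$$

**Proposition 1.** *Suppose Conditions 1–3 hold. Then $\theta$ exists, $\pi_j\le\rho^{\theta j}$ for all $j$, and $0<\theta<\alpha$. For fixed $T$, the gap $\alpha-\theta$ is bounded away from zero on $\mathcal P$. For a fixed model, $\alpha-\theta\asymp\mathbb P(Y_t\ge T)$ as $T\to\infty$, and $\theta\to0$ as $T\to0$.*

The estimator works with the Laplace transform $\lambda(v)=\mathbb Ee^{-vZ_t}$. Censoring hardly affects a Laplace transform at large arguments, whereas the tail determines its behavior at small arguments. The autoregression links the two, since each period multiplies the argument by $\rho$. Set $u=(\log n)^2$ and $J=\lceil(\log n)^2\rceil$, and fix an integer $r\ge M+\beta+1$.

First, regress $Y_t^0$ on a constant and $Y_{t-1}^0$ over $2\le t\le n/2$, with weights $\exp\{-u(Y_{t-1}^0+Y_t^0)\}$. Let $\hat\rho$ be the slope, truncated to $[1/M,1-1/M]$, and put $v_j=u\hat\rho^{\,j}$.

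Second, let $\mathcal I=\{t:n/2\le t\le n-J,\ Y_t<T\}$ and $N=|\mathcal I|$. For $t\in\mathcal I$ define
$$
\hat\tau_t=\min\{i\ge1:\ Y_{t+i}<T-\hat\rho^{\,i}(T-Y_t)\},\qquad
\hat V_t=Y_{t+\hat\tau_t}-\hat\rho^{\,\hat\tau_t}Y_t .
$$
Both are observable when $\hat\tau_t\le J$, because the boundary lies below $T$. If $\hat\rho=\rho$, then $\hat\tau_t$ is the time the series would have needed to fall below $T$ had it started at $T$, and $\hat V_t$ is the discounted sum of the shocks over that block. Put
$$
\hat b_i(v)=\frac1N\sum_{t\in\mathcal I}e^{-v\hat V_t}\mathbf 1[\hat\tau_t=i],
$$
and solve the renewal recursion
$$
\hat a_0=1,\qquad \hat a_j=\sum_{i=1}^j\hat b_i(v_{j-i})\,\hat a_{j-i},\qquad 1\le j\le J. \tag{2}
$$
Our estimator of $\lambda(v_j)$ is $\hat\lambda_j=\hat a_{j+1}/\hat a_j$.

Third, remove the polynomial part of $\lambda$. Define weights $\omega_l$ and an operator $\Delta$ on sequences by
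$$
\sum_{l=0}^r\omega_lz^l=\prod_{k=0}^{r-1}(z-\hat\rho^{\,k}),\qquad \Delta x_j=\sum_{l=0}^r\omega_lx_{j+l}.
$$
Then $\Delta$ annihilates every polynomial in $v_j$ of degree below $r$. Let $\hat\mu_j=\Delta\hat\lambda_j$ and $\mu_j=\Delta\lambda(v_j)$. The Appendix shows that
$$
\mu_j=C\kappa(\alpha)v_j^{\alpha}\{1+O(v_j^\beta)\},\qquad
\kappa(\alpha)=-\Gamma(1-\alpha)\prod_{k=0}^{r-1}(\hat\rho^{\,\alpha}-\hat\rho^{\,k})>0, \tag{3}
$$
where $\kappa$ is extended continuously to integer $\alpha$. Thus $\mu_j$ is a smoothed tail probability at the level $1/v_j$. This leads to
$$
\hat\alpha_j=\frac{\log(\hat\mu_{j+1}/\hat\mu_j)}{\log\hat\rho},\qquad
\hat C_j=\frac{\hat\mu_j}{\kappa(\hat\alpha_j)v_j^{\hat\alpha_j}},\qquad
\hat Q_j(1-p)=\left(\frac{\hat C_j}{(1-\hat\rho^{\,\hat\alpha_j})p}\right)^{1/\hat\alpha_j},
$$
and $\hat\xi_j=1/\hat\alpha_j$. We truncate $\hat\alpha_j$ to $[1+1/M,M]$ and assign an arbitrary value to any undefined expression.

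We write $R=O^*(b)$ if $\sup_P\mathbb P(|R|>n^\eta b)\to0$ for every $\eta>0$. The supremum is over $\mathcal P$ unless another class is named. For quantities indexed by lags, the bound holds simultaneously for all lags in the stated range.

**Proposition 2.** *Suppose Conditions 1–3 hold. Then*
$$
\hat\mu_j-\mu_j=O^*\!\left(n^{-1/2}\rho^{\theta j/2}+n^{-1}\right),\qquad 0\le j\le J-r-1 .
$$

With directly observed shocks, the empirical tail probability at a level $y$ has standard error of order $(ny^{\alpha})^{-1/2}$. Proposition 2 gives the corresponding bound for censored data, with $\theta$ in place of $\alpha$. In particular, smoothed tail probabilities are estimated with vanishing relative error up to the level $n^{1/(2\alpha-\theta)-\eta}$, although nothing above $T$ is recorded.

To balance bias and noise, let $\beta_1=\min(\beta,1)$ and, for $d>0$, define
$$
\mathcal P_n(d)=\{P\in\mathcal P:\ 2\alpha-\theta\le d+1/\log n\},\qquad
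\gamma=\frac{\beta}{d+2\beta},\qquad
j(d)=\left\lfloor\frac{\log n}{(d+2\beta)\log(1/\hat\rho)}\right\rfloor .
$$

**Theorem 3.** *Let $p_n\asymp n^{-\nu}$ for some $\nu>0$.*

*(i) With $j=j(d)$, uniformly over $\mathcal P_n(d)$,*
$$
\hat\xi_j-\xi=O^*(n^{-\gamma}),\qquad
\frac{\hat Q_j(1-p_n)}{Q(1-p_n)}-1=O^*\!\left(n^{-\gamma}+p_n^{\beta_1/\alpha}\right).
$$

*(ii) Let $j_0=\lfloor\sqrt{\log n}\rfloor$ and $\hat\theta=\log\big(N^{-1}\sum_{t\in\mathcal I}\mathbf 1[\hat\tau_t>j_0]\big)/(j_0\log\hat\rho)$. With $j=j(2\hat\alpha_{j_0}-\hat\theta)$, the same bounds hold at each fixed $P\in\mathcal P$, with $\gamma$ given by (1).*

The second term in the quantile bound is of smaller order when $\nu\beta_1>\alpha\gamma$. This is what we mean by a sufficiently extreme quantile. It covers $p_n\asymp1/n$, the range of the sample maximum, whenever $\beta\le1$ or $\alpha\le2$. Part (i) also shows that the interval $\hat\xi_j\pm n^{-\gamma+\eta}$ has coverage tending to one uniformly over $\mathcal P_n(d)$. Part (ii) requires no knowledge of $\rho$, $\alpha$ or $\theta$.

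## 3 Optimality of the Rate

The censored series reveals the length of each spell and the exact values before and after it. One might hope to use these details to detect the spells that contain a very large shock. The next result shows that no such method improves the exponent.

**Theorem 4.** *Suppose $P_0=(\rho,F)$ satisfies Conditions 1–3 with some $M'<M$ in place of $M$, and $f(z)\asymp z^{-\alpha-1}$ as $z\to\infty$. Let $d=2\alpha-\theta$, and let $\gamma$ be given by (1). For every $\eta>0$ there are models $P_n$ with the same $\rho$ such that the total variation distance between the laws of $(Y_1^0,\dots,Y_n^0)$ under $P_n$ and $P_0$ tends to zero, while for all large $n$,*
$$
P_n\in\mathcal P_n(d),\qquad |\xi(P_n)-\xi(P_0)|\ge n^{-\gamma-\eta}.
$$
*If $p_n\asymp n^{-\nu}$ with $\nu\beta_1>\alpha\gamma$, the models can be chosen so that their values of $\log Q(1-p_n)$ also differ by at least $n^{-\gamma-\eta}$. Consequently, every estimator $\check\xi$ satisfies*
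$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_n(d)}\mathbb P\left(|\check\xi-\xi|\ge\tfrac12n^{-\gamma-\eta}\right)\ge\tfrac12,
$$
*and so does every estimator of $\log Q(1-p_n)$.*

Theorems 3 and 4 together establish (1). The lower bound holds at each such $P_0$, and it holds even if $\rho$ is known.

The exponent has a simple explanation. As in Hall and Welsh (1984), one may change $\alpha$ by an amount of order $y^{-\beta}$ while altering $F$ only above a level $y$. About $ny^{-\alpha}$ shocks exceed $y$. Lemma 4 shows that, whatever the censored path looks like, the conditional probability of such a shock at a given date is at most about $y^{\theta-\alpha}$. The total information is therefore at most about
$$
ny^{-\alpha}\cdot y^{\theta-\alpha}\cdot y^{-2\beta},
$$
which is of order one when $y^{-\beta}=n^{-\gamma}$.

## 4 Inference under the Fixed-$k$ Asymptotics

We now let $T=T_n$ diverge, as Wang and Xiao (2020) do. However slowly it grows, one can censor the data again at a large fixed level. Proposition 1 and Theorem 3 then deliver every exponent below the uncensored value $\beta/(\alpha+2\beta)$.

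A stronger conclusion holds once $T_n$ exceeds a suitable power of $\log n$, because the longest spells are then caused by single shocks. Let $R_t=\min\{l\ge0:Y_{t+l}<T\}$ and define
$$
\hat Z_t=\left(\hat\rho^{-R_t}Y_{t+R_t}-\hat\rho Y_{t-1}\right)\mathbf 1[Y_{t-1}<T,\ t+R_t\le n],\qquad
\hat Y_t=\sum_{i=0}^{t-2}\hat\rho^{\,i}\hat Z_{t-i}.
$$

**Proposition 5.** *Suppose Conditions 1–3 hold for a fixed model, and $\mathbb P(Y_t\ge T_n)(\log n)^2\to0$. Then*
$$
\max_{2\le t\le n}\left(|\hat Z_t-Z_t|+|\hat Y_t-Y_t|\right)=o_p(n^{\xi}).
$$
*For each fixed $k$, the $k$ largest values of $\hat Z_t$ satisfy*
$$
(Cn)^{-\xi}\big(\hat Z_{(1)},\dots,\hat Z_{(k)}\big)\overset d\to\big(\Gamma_1^{-\xi},\dots,\Gamma_k^{-\xi}\big),
$$
*where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on $(0,\infty)$.*

Up to location and scale, this is the limit law for an uncensored random sample. The self-normalized statistic of Müller and Wang (2017) therefore has its usual limit. The fixed-$k$ test for $\xi$ of Wang and Xiao (2020) can be applied to the $\hat Z_t$ with the number of censored observations set to zero. The actual number may be as large as $n/(\log n)^3$.

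The proposition also bears on confidentiality. The largest hidden values are of order $n^\xi$, so they are recovered with vanishing relative error.

## 5 Unknown Linear Dynamics

A polynomial rate does not require the first-order specification.

**Condition 4.** $Y_t=\sum_{i\ge0}c_iZ_{t-i}$ with i.i.d. $Z_t$, where $\rho^i/M\le c_i\le M\rho^i$ for all $i$ and some $\rho\in[1/M,1-1/M]$.

The coefficients are otherwise unrestricted, and we do not estimate them. Define
$$
\hat\Lambda_j(w)=\log\frac1{n-j}\sum_{t=1}^{n-j}e^{-uY_t^0-wY_{t+j}^0},\qquad
\hat D_j(w)=\sum_{l=0}^r(-1)^l\binom rl\big(\hat\Lambda_{j+1}-\hat\Lambda_j\big)\big((l+1)w\big),
$$
and $\tilde\alpha_j=\log_2\{\hat D_j(2u)/\hat D_j(u)\}$. With $j_0$ as in Theorem 3, choose the lag
$$
j_1=\left\lfloor\frac{\tilde\alpha_{j_0}\,j_0\log n}{(2\tilde\alpha_{j_0}+2\beta_1)\log(1/\hat D_{j_0}(u))}\right\rfloor .
$$

**Proposition 6.** *For fixed $T>0$, uniformly over the models satisfying Conditions 2–4,*
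$$
1/\tilde\alpha_{j_1}-\xi=O^*\!\left(n^{-\beta_1/(2\alpha+2\beta_1)}\right).
$$

When $\beta\le1$, no larger exponent can hold uniformly in this sense for every $T>0$. Indeed, the class contains the models of Theorem 4, and $\theta\to0$ as $T\to0$.

## 6 Concluding Remarks

This paper determines the optimal exponent for estimating tail features of a nonnegative first-order autoregression under a fixed top code. The censoring enters the answer through one number, the persistence exponent of the censored spells. When the censoring probability is small, the exponent is close to that for uncensored data.

The results have limits. The dynamics must be the same above and below $T$, and this assumption is what carries information across the threshold. The upper and lower bounds agree only up to a factor $n^{o(1)}$, and $\beta$ is treated as given. The analysis is asymptotic, and we have not studied finite sample performance.

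Two questions remain open here. One is the exact exponent at a given $T$ for higher-order dynamics or two-sided innovations. The other is the corresponding rate for random growth models of earnings, in which the Pareto tail arises from multiplicative shocks.

## Appendix

### A.1 Computational Details

No estimator in the paper requires numerical optimization. The pairs $(\hat\tau_t,\hat V_t)$ and the numbers $\hat b_i(v_l)$ are obtained in $O(nJ)$ operations, and (2) takes $O(J^2)$ more. The choices of $u$ and $J$ are made for the proofs and have not been calibrated.

### A.2 Proofs

The letter $K$ denotes a finite constant that may change from line to line and depends only on $(M,\beta,r,T)$. In statements about one fixed model it may depend on that model. When $T\to\infty$ it does not depend on $T$. A quantity is *negligible* if it is smaller than every power of $1/n$. We write $Y$ and $Z$ for generic copies of $Y_t$ and $Z_t$, and set
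$$
L(v)=\mathbb Ee^{-vY},\qquad G=1/L,\qquad\text{so that}\quad L(v)=\lambda(v)L(\rho v).
$$
Condition 3 gives
$$
\bar F(z)\le Kz^{-\alpha},\quad |\bar F(z)-Cz^{-\alpha}|\le Kz^{-\alpha-\beta}\quad(z>0),\qquad \bar F(z)\ge z^{-\alpha}/K\quad(z\ge T). \tag{4}
$$
Together with Minkowski's inequality, this yields $\mathbb EZ^s+\mathbb EY^s\le K/(\alpha-s)$ for $0\le s<\alpha$. We first establish three lemmas.

**Lemma 1.** *Uniformly over $\mathcal P$:*

*(i) $L(v)\ge\exp\{-K(1+\log^2v)\}$ for $v\ge1$. Hence $G(Ku)=n^{o(1)}$, and $\mathbb P(Y<x)$ is bounded away from zero for each fixed $x>0$.*

*(ii) $\hat\rho-\rho=O^*(n^{-1/2})$, and $N\ge n/K$ with probability tending to one.*

**Proof of Lemma 1.** In the product $L(v)=\prod_{i\ge0}\lambda(\rho^iv)$, at most $1+K\log v$ factors have $\rho^iv\ge1$. Each of them is at least $e^{-1}F(1/v)\ge v^{-M}/(eM)$. By Jensen's inequality, the other factors have product at least $\exp\{-\mathbb EZ/(1-\rho)\}$. The last claim of (i) follows from $L(v)\le\mathbb P(Y<x)+e^{-vx}$ with a large fixed $v$.

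For (ii), let $g$ be bounded by $K$ with Lipschitz constant at most $Ku$, and let $j\le J$. For $h>j$, deleting the innovations dated $j$ or earlier changes $g(Y_h,Y_{h+j})$ by at most $Ku\rho^{h-j}$ in mean and makes it independent of $g(Y_0,Y_j)$. Summing covariances, an average over at least $n/3$ consecutive dates satisfies
$$
\operatorname{Var}\big(\text{average of }g(Y_t,Y_{t+j})\big)\le K(J+u)/n. \tag{5}
$$
Applying this to $(1-Y_t/T)_+\le\mathbf 1[Y_t<T]$ proves the claim about $N$.

The weighted slope is a function of the averages of $Y_{t-1}^aY_t^be^{-u(Y_{t-1}+Y_t)}$ with $a+b\le2$. Censoring changes each summand by at most $Ke^{-uT/2}$. By (5), each observed average is within $O^*(n^{-1/2})$ of its uncensored expectation.

The weight equals $e^{-u(1+\rho)Y_{t-1}}e^{-uZ_t}$. Hence $Y_{t-1}$ and $Z_t$ remain independent under the weighted law, and the population slope is exactly $\rho$. The mean weight is at least $L(2u)^2$. The weighted density of $Y_{t-1}$ is at most $M/L(2u)$, so its weighted variance is at least $L(2u)^2/(12M^2)$. All denominators are thus at least $n^{-o(1)}$, which proves (ii). $\blacksquare$

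The next lemma is a standard type of expansion (compare Geluk, de Haan, Resnick and Stărică, 1997). We include a proof for uniformity.

**Lemma 2.** *Uniformly over $\mathcal P$, as $y\to\infty$ and $p\to0$,*
$$
\mathbb P(Y>y)=\frac{Cy^{-\alpha}}{1-\rho^\alpha}\{1+O(y^{-\beta_1})\},\qquad
Q(1-p)=\left(\frac{C}{(1-\rho^\alpha)p}\right)^{1/\alpha}\{1+O(p^{\beta_1/\alpha})\}.
$$

**Proof of Lemma 2.** Write $Y=\sum_{i\ge0}\rho^iZ_i$ and $Y^{[i]}=Y-\rho^iZ_i$. The events $\{Y>y,\ Y^{[i]}\le y/2\}$ are disjoint, and the $i$th has probability
$$
\mathbb E\big[\bar F(\rho^{-i}(y-Y^{[i]}));\,Y^{[i]}\le y/2\big]=C\rho^{\alpha i}y^{-\alpha}\{1+O(y^{-\beta}+\mathbb EY/y)\}.
$$
On the rest of $\{Y>y\}$, every $Y^{[i]}$ exceeds $y/2$. Take the first index at which the partial sum exceeds $y/4$. The later terms must then also sum to more than $y/4$. By independence this has probability at most $\mathbb P(Y>y/4)^2$, which is at most $Ky^{-\alpha-1}$ by Markov's inequality with the moment of order $(\alpha+1)/2$. Summation and inversion complete the proof. $\blacksquare$

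Define
$$
W_i=\sum_{l=1}^i\rho^{i-l}Z_l,\quad \tau=\min\{i\ge1:W_i<(1-\rho^i)T\},
$$
$$
W_m'=\sum_{l=1}^m\rho^{l-1}Z_l,\quad \sigma=\min\{m\ge1:W'_m\ge(1-\rho^m)T\},
$$
with $\min\emptyset=\infty$. Then $\pi_j=\mathbb P(\tau>j)$. The population version of (2) is
$$
b_i(v)=\mathbb E[e^{-vW_i};\tau=i],\qquad a_0(v)=1,\qquad a_j(v)=\sum_{i=1}^jb_i(\rho^{j-i}v)\,a_{j-i}(v).
$$

**Lemma 3.** *(i) $\pi_j=\sum_{m=1}^j\mathbb P(\sigma=m)\pi_{j-m}$ for $j\ge1$, and $\pi_{i+j}\ge\pi_i\pi_j$.*

*(ii) $0\le a_j(v)\le1$, and $a_j(v)L(\rho^jv)=A_j(v)$, where $A_j(v)=\mathbb E[e^{-vW'_\infty};\sigma>j]$.*

**Proof of Lemma 3.** Put
$$
S_i=\sum_{l=1}^i\rho^{-l}\{Z_l-(1-\rho)T\},\qquad S'_m=\sum_{l=1}^m\rho^{l-1}\{Z_l-(1-\rho)T\}.
$$
Then $\tau$ is the first strict descending ladder epoch of $S$, and $\sigma$ is the first weak ascending ladder epoch of $S'$. After a stopping time, the increments of either sequence form a positive multiple of an independent copy. Hence both sets of ladder epochs are renewal processes.

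Reversing $Z_1,\dots,Z_j$ turns $(\rho^j(S_j-S_{j-m}))_{m\le j}$ into $(S'_m)_{m\le j}$. It therefore turns $\{\tau>j\}$ into the event that $j$ is a weak ascending ladder epoch of $S'$. This proves (i).

Conditioning on the first ladder epoch shows by induction that
$$
a_j(v)=\mathbb E[e^{-vW_j};\ S_j<S_i\text{ for all }0\le i<j].
$$
By reversal this equals $\mathbb E[e^{-vW'_j};\sigma>j]$. Finally, $W'_\infty-W_j'$ is independent of $Z_1,\dots,Z_j$ and is distributed as $\rho^jY$. $\blacksquare$

**Proof of Proposition 1.** Since $\pi_1>0$, Lemma 3(i) and Fekete's lemma give the existence of $\theta$ and the bound $\pi_j\le\rho^{\theta j}$. Let $\phi(z)=\sum_{m\ge1}\mathbb P(\sigma=m)z^m$. By the renewal equation, for $z>0$ the series $\sum_j\pi_jz^j$ converges if and only if $\phi(z)<1$.

We have $1-\phi(1)=\mathbb P(\sigma=\infty)\ge\mathbb P(Y<(1-\rho)T)\ge1/K$. For $m\ge2$, the density of $W'_{m-1}$ is at most $M$, so
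$$
\mathbb P(\sigma=m)\le\mathbb P\big(W'_{m-1}<(1-\rho^m)T\le W'_{m-1}+\rho^{m-1}Z_m\big)\le M\rho^{m-1}\mathbb EZ .
$$
Thus $\phi(z)<1$ for some $z>1$, and $\theta>0$.

Monotone convergence gives $\phi(\rho^{-\theta})\le1$. On the other hand,
$$
\mathbb P(\sigma=m)\ge\mathbb P(\sigma\ge m)\bar F(\rho^{1-m}T)\ge T^{-\alpha}\rho^{\alpha m}/K.
$$
Hence $\sum_{m\ge1}\rho^{(\alpha-\theta)m}\le KT^\alpha$, which gives $\alpha-\theta\ge T^{-\alpha}/K$.

For the opposite inequality, let $T$ be large, $c=\rho T/2$ and $s=\alpha-K_0T^{-\alpha}$. Since $\mathbb EZ^s\le KT^\alpha/K_0$, a large fixed $K_0$ ensures $(\mathbb EZ^s)^{1/s}\le(1-\rho)c$. For $x\ge T$, Minkowski's inequality then gives
$$
\mathbb E(\rho x+Z-c)^s\le\rho^s(x-c)^s.
$$
Start the chain at $x\ge\rho T$, and let $R=\min\{l\ge0:Y_l<T\}$. The process $\rho^{-sl}(Y_l-c)^s$, stopped at $R$, is a nonnegative supermartingale, and $Y_l-c\ge\rho T/2$ for $l\le R$. Therefore
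$$
\mathbb E\big[(T\rho^{-R})^s\mid Y_0=x\big]\le(2x/\rho)^s,\qquad x\ge\rho T,\quad s=\alpha-K_0T^{-\alpha}. \tag{6}
$$
Taking $x=T$ gives $\theta\ge s$, and Lemma 2 gives $\mathbb P(Y\ge T)\asymp T^{-\alpha}$. Finally, $\rho^\theta\ge\pi_1=\bar F((1-\rho)T)\to1$ as $T\to0$. $\blacksquare$

**Proof of Proposition 2.** Write $q=\hat\rho$ and $s=\theta/2$. Let $\mathcal F_t$ be generated by the innovations up to date $t$. By Lemma 1, there is a deterministic $\delta=n^{-1/2+o(1)}$ such that $|q-\rho|\le\delta$ with probability tending to one uniformly. We condition on $\mathcal F_{\lfloor n/2\rfloor}$ and work on this event, so that $q$ is fixed. For $i\le J$ we have $(q/\rho)^i=1+O(J\delta)$ and $|q^i-\rho^i|\le K\delta$.

We use the following bound repeatedly. Suppose $X_t$ is $\mathcal F_{t+J}$-measurable and $\mathbb E[X_t^2\mid\mathcal F_t]\le b^2$ on $\{Y_t<T\}$. The variables $\mathbf 1[Y_t<T](X_t-\mathbb E[X_t\mid\mathcal F_t])$ are uncorrelated at lags of $J$ or more. Chebyshev's inequality and Lemma 1 give
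$$
\frac1N\sum_{t\in\mathcal I}\big(X_t-\mathbb E[X_t\mid\mathcal F_t]\big)=O^*(bn^{-1/2}). \tag{7}
$$
A union bound makes this simultaneous over any collection of at most $J^3$ such averages.

*Step 1: the blocks.* Fix $t\in\mathcal I$, and compute $W_i$ and $\tau$ from $Z_{t+1},Z_{t+2},\dots$. The inequality defining $\hat\tau_t$ is
$$
W_i<(1-\rho^i)T+(\rho^i-q^i)(T-Y_t).
$$
Its boundary is within $K\delta$ of the boundary defining $\tau$.

Let $\pi'_j$ be the probability that $W_i\ge(1-\rho^i)T-K\delta$ for all $i\le j$. Suppose this event occurs and $\tau=i\le j$. Then $W_i$ lies in an interval of length $K\delta$, and the subsequent innovations satisfy the event defining $\pi'_{j-i}$. Thus
$$
\pi_j'\le\pi_j+K\delta\sum_{i=1}^j\pi_{i-1}\pi'_{j-i}.
$$
Induction gives $\pi'_j\le(1+K\delta)^j\rho^{\theta j}$. For $j\le J$ it follows that
$$
\mathbb P(\hat\tau_t>j\mid\mathcal F_t)\le2\rho^{\theta j},\qquad
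\mathbb E\big[\rho^{\theta(j-\hat\tau_t)_+}\mid\mathcal F_t\big]\le KJ\rho^{\theta j}. \tag{8}
$$

Each $W_i$ has density at most $M$. Hence $\hat\tau_t$ and $\tau$, both truncated at $J+1$, differ with conditional probability at most $KJ\delta$. Also $|\hat V_t-W_{\hat\tau_t}|\le K\delta$. By (7),
$$
\hat b_i(v)-b_i(v)=O^*(n^{-1/2}),\qquad i\le J,\quad v\in\{0,v_0,\dots,v_J\}. \tag{9}
$$

For $l\le j\le J$, define $\hat a_{l,l}=1$ and $\hat a_{l,j}=\sum_{i=1}^{j-l}\hat b_i(v_{j-i})\hat a_{l,j-i}$ for $j>l$. We compare this recursion with that for $a_{j-l}(v_l)$. Both $b_i$ and $L$ are 1-Lipschitz functions of $\log v$, so by (9) the coefficients of the two recursions differ by $O^*(n^{-1/2})$. Each block contributes to only one $i$, so $\sum_i\hat b_i(v_{j-i})\le e^{Ku\delta}$. The accumulated error is at most $J^2e^{KJu\delta}$ times the largest coefficient error. Lemma 3(ii) now gives
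$$
L(v_j)\hat a_{l,j}=A_{j-l}(v_l)+O^*(n^{-1/2}). \tag{10}
$$

*Step 2: a martingale residual.* Let $k=\hat\tau_t$. For $x$ between $\rho$ and $q$ and $1\le l\le J$, put $w=v_lx^{-k}$ and $V_x=Y_{t+k}-x^kY_t$, and define
$$
\zeta_{t,l}(x)=\mathbf 1[k\le l]\,e^{-wV_x}G(w)-G(v_l).
$$
Since $wV_x=wY_{t+k}-v_lY_t$,
$$
\partial_x\zeta_{t,l}(x)=-\mathbf 1[k\le l]\,\frac kx\,e^{-wV_x}\{wG'(w)-wY_{t+k}G(w)\}. \tag{11}
$$
When $k\le l$, we have $w\le2u$, $Y_{t+k}<T$ and $-K\delta\le V_x\le T$. Also $|G'|\le G^2\,\mathbb EY$. By Lemma 1, both $\zeta_{t,l}$ and its derivative are bounded by $n^{o(1)}$.

The identity $L(v)=\lambda(v)L(\rho v)$ shows that
$$
\mathcal M_i=\exp(-v_l\rho^{-i}W_i)\,G(v_l\rho^{-i}),\qquad i\ge0,
$$
is an $(\mathcal F_{t+i})$-martingale with $\mathcal M_0=G(v_l)$. Optional stopping at $\min(k,l)$ gives
$$
\mathbb E[\zeta_{t,l}(\rho)\mid\mathcal F_t]=-\mathbb E[\mathcal M_l;k>l\mid\mathcal F_t]. \tag{12}
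$$
The right side is negligible, because $v_l\rho^{-l}\in[u/2,2u]$ and $W_l\ge(1-\rho)T-K\delta$ on $\{k>l\}$. By (7) and (11),
$$
\bar\zeta_l:=\frac1N\sum_{t\in\mathcal I}\zeta_{t,l}(q)=\sum_{i=1}^l\hat b_i(v_{l-i})G(v_{l-i})-G(v_l)=O^*(n^{-1/2}).
$$

*Step 3: linearization.* The sequence $x_j=G(u)\hat a_j-G(v_j)$ satisfies $x_0=0$ and $x_j=\sum_{i=1}^j\hat b_i(v_{j-i})x_{j-i}+\bar\zeta_j$. Hence $x_j=\sum_{l=1}^j\hat a_{l,j}\bar\zeta_l$. By (10),
$$
e_j:=L(v_j)x_j=\sum_{l=1}^jA_{j-l}(v_l)\bar\zeta_l+O^*(n^{-1}).
$$
In particular $e_j=O^*(n^{-1/2})$. Set $B_0=A_0=L$, and for $i\ge1$ set
$$
B_i(v)=A_i(v)-A_{i-1}(v)=-\mathbb E[e^{-vW'_\infty};\sigma=i].
$$
Lemma 3 gives $\mathbb P(\sigma=i)\le\pi_i\le\rho^{2si}$, so $|B_i|\le\rho^{2si}$.

We have $\hat\lambda_j=L(v_j)G(qv_j)(1+e_{j+1})/(1+e_j)$ and $\lambda(v)=L(v)G(\rho v)$. Expanding the ratio yields
$$
\hat\lambda_j-\lambda(v_j)=L(v_j)\{G(qv_j)-G(\rho v_j)\}+\frac1N\sum_{t\in\mathcal I}\Xi_{t,j}(q)+O^*(n^{-1}), \tag{13}
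$$
where
$$
\Xi_{t,j}(x)=\lambda(v_j)\sum_{i=0}^jB_i(v_{j+1-i})\,\zeta_{t,j+1-i}(x).
$$

*Step 4: short blocks have little influence.* We claim that
$$
|\Delta\Xi_{t,j}(x)|+|\Delta\partial_x\Xi_{t,j}(x)|\le n^{o(1)}\rho^{s(j-k)_+}. \tag{14}
$$

For a function $g$ on $[0,1]$, let $\|g\|$ be the infimum of the numbers $b$ with the following property: some polynomial $p$ of degree at most $s$, with coefficients bounded by $b$ in absolute value, satisfies $|g(w)-p(w)|\le bw^s$ on $[0,1]$. Then $\|g_1g_2\|\le K\|g_1\|\|g_2\|$, and $\|g(c\,\cdot)\|\le\|g\|$ for $0\le c\le1$.

The functions $e^{-z}$ and $ze^{-z}$ differ from their Taylor polynomials of degree $\lfloor s\rfloor$ by at most $Kz^s$ for all $z\ge0$. Hence $L$, $wL'(w)$ and $\lambda(cw)$ with $0\le c\le2$ have norm at most $K$. The identity
$$
G=\sum_{m=0}^{\lfloor s\rfloor}(1-L)^m+G\,(1-L)^{\lfloor s\rfloor+1},
$$
with $0\le1-L(w)\le w\mathbb EY$, gives $\|G\|\le K$. Consequently $wG'(w)=-wL'(w)G(w)^2$ also has norm at most $K$. For $i\ge1$, the Cauchy–Schwarz inequality gives
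$$
\|B_i\|\le K\,\mathbb E[(1+W'_\infty)^s;\sigma=i]\le K\{\mathbb E(1+Y)^\theta\}^{1/2}\rho^{si}\le K\rho^{si}.
$$
The last step uses the uniform gap $\alpha-\theta$ from Proposition 1.

Consider the $i$th summand of $\Xi_{t,j}$, taken to be zero when $j<i$. It and its $x$-derivative are always bounded by $n^{o(1)}\rho^{si}$. This suffices when $j\le i+k$.

Suppose $j>i+k$, and put $w_j=v_{j+1-i}x^{-k}\le2u\rho^{j-i-k}$. If $w_j>1$, then $\rho^{j-i-k}\ge1/(2u)$, and the same crude bound suffices. If $w_j\le1$, the summand at the lags $j,\dots,j+r$ equals $\Phi(w_j),\dots,\Phi(q^rw_j)$, where
$$
\Phi(w)=\lambda(q^{i-1}x^kw)\,B_i(x^kw)\,\{e^{-wV_x}G(w)-G(x^kw)\}.
$$
The preceding bounds give $\|\Phi\|\le K\rho^{si}$. Since $s<r$, the operator $\Delta$ removes the approximating polynomial. What remains is at most
$$
K\rho^{si}w_j^s\le n^{o(1)}\rho^{s(j-k)}.
$$
By (11), the $x$-derivative has the same form, with norm at most $KJ\rho^{si}$. Summing over $i\le J$ proves (14).

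*Step 5: conclusion.* Apply $\Delta$ to (13). The first term is the function
$$
v\mapsto L(v)\int_\rho^qx^{-1}(xv)G'(xv)\,dx
$$
evaluated at $v_j$. It has norm at most $K\delta$ and is bounded by $n^{o(1)}\delta$ on $[0,u]$. It therefore contributes at most $n^{o(1)}\delta\rho^{sj}$.

For the second term, write
$$
\Delta\Xi_{t,j}(q)=\Delta\Xi_{t,j}(\rho)+\int_\rho^q\Delta\partial_x\Xi_{t,j}(x)\,dx.
$$
The first part has negligible conditional mean by (12). Its conditional second moment is at most $n^{o(1)}\rho^{2sj}$ by (8) and (14). By (7), its average is $O^*(n^{-1/2}\rho^{sj}+n^{-1})$. The average of the second part is at most
$$
n^{o(1)}\delta\,N^{-1}\sum_{t\in\mathcal I}\rho^{s(j-\hat\tau_t)_+},
$$
which is $O^*(\delta\rho^{sj})$ by (8) and Markov's inequality. $\blacksquare$

**Proof of Theorem 3.** We first verify (3). Let $h(x)=\sum_l\omega_l\exp(-\hat\rho^{\,l}x)$. Then $h(0)=0$, $h'(x)=O(x^{r-1})$ at zero, and $h'$ decays exponentially. By (4) and $r\ge\alpha+\beta+1$,
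$$
\mu_j=\mathbb Eh(v_jZ)=\int_0^\infty h'(x)\bar F(x/v_j)\,dx=Cv_j^\alpha\int_0^\infty h'(x)x^{-\alpha}dx+O(v_j^{\alpha+\beta}).
$$
For $0<\alpha<1$, termwise integration shows that the last integral is $\kappa(\alpha)$, which is positive there. Analytic continuation extends the identity to $0<\alpha<r$. The poles of $\Gamma(1-\alpha)$ cancel the simple zeros of the product, so $\kappa$ has no zero in this range. By compactness, $\log\kappa$ is bounded and Lipschitz in $\alpha$, uniformly over the admissible $(\alpha,\hat\rho)$.

For $j=j(d)$ we have $\rho^j=n^{-1/(d+2\beta)+o(1)}$ with probability tending to one. Proposition 2 holds simultaneously in $j$, so it applies at this random lag. With (3), it gives
$$
\frac{\hat\mu_j}{C\kappa(\alpha)v_j^\alpha}-1
=O^*\!\left(\rho^{\beta j}+n^{-1/2}\rho^{-(2\alpha-\theta)j/2}+n^{-1}\rho^{-\alpha j}\right)=O^*(n^{-\gamma}),
$$
where we used $\alpha\le2\alpha-\theta\le d+1/\log n$. The same bound holds at $j+1$. Hence $\hat\alpha_j-\alpha$ and $\hat C_j/C-1$ are $O^*(n^{-\gamma})$. Part (i) follows from Lemmas 1 and 2, since $\log(1/p_n)=O(\log n)$.

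At the lag $j_0$, we have $v_{j_0}\to0$, while $\mu_{j_0}$ and $\pi_{j_0}$ are at least $n^{-o(1)}$. Proposition 2 and (3) give $\hat\alpha_{j_0}\to_p\alpha$. Equation (9) with $v=0$ gives $\hat\theta\to_p\theta$. The selected lag therefore satisfies $\rho^j=n^{-1/(2\alpha+2\beta-\theta)+o_p(1)}$, and the preceding argument proves (ii). $\blacksquare$

To prove Theorem 4, we need one more lemma. Choose $z_1\ge T$ such that $f(z)\ge z^{-\alpha-1}/K$ for $z\ge z_1$. Note that $f(z)\le Kz^{-\alpha-1}$ for all $z>0$.

**Lemma 4.** *Let $P_0$ be as in Theorem 4. Let $H\ge2$ satisfy $\mathbb P(\tau=H)>0$, and put $B=T/\rho+2z_1+1$ and $y=B\rho^{-H}$. For every starting value $Y_0\ge0$ and every $t\ge1$,*
$$
\mathbb P(Z_t>y\mid Y_1^0,Y_2^0,\dots)\le\frac{K\rho^{\alpha H}}{\mathbb P(\tau=H)}\quad\text{almost surely.}
$$

**Proof of Lemma 4.** Relabel $Z_t,\dots,Z_{t+H}$ as $Z_0,\dots,Z_H$. Let $U_l=\sum_{i=0}^l\rho^{l-i}Z_i$ and $\mathcal E=\{U_l\ge T\text{ for }0\le l\le H\}$. On $\mathcal E$ the whole window is censored, and the later path depends on these innovations only through $U_H$. Thus the censored path is determined by the outside innovations, $U_H$, the indicator of $\mathcal E$, and the window innovations on $\mathcal E^c$. Moreover, $\{Z_0>y\}\subset\mathcal E\cap\{U_H>B\}$. It therefore suffices to compare, at each $w>B$, the subdensities of $U_H$ on $\{Z_0>y\}$ and on $\mathcal E$.

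Let $c=(1-\rho^{1/4})/2$. If $U_H=w$, then either $\rho^HZ_0\ge w/2$, or $\rho^iZ_{H-i}\ge c\rho^{i/4}w$ for some $0\le i<H$. In each case, condition on the other innovations and bound the density of the indicated term on its range. The subdensity on $\{Z_0>y\}$ is then at most
$$
Kw^{-\alpha-1}\Big\{\rho^{\alpha H}+\bar F(y)\sum_{i\ge0}\rho^{(3\alpha-1)i/4}\Big\}\le K\rho^{\alpha H}w^{-\alpha-1}.
$$

For a lower bound on $\mathcal E$, consider the event
$$
z_1\le Z_0\le z_1+1,\qquad \rho^lT+W_l\ge T\ \ (1\le l<H),\qquad \rho^{H-1}T+W_{H-1}<T/\rho .
$$
The last two requirements are implied by $\tau=H$, so its probability is at least $\mathbb P(\tau=H)/K$. The event does not involve $Z_H$. On it, $U_l\ge T$ for $l<H$ and $U_{H-1}\le B-z_1$. The conditional density of $U_H$ at $w>B$ is then $f(w-\rho U_{H-1})\ge w^{-\alpha-1}/K$. Hence the subdensity on $\mathcal E$ is at least $\mathbb P(\tau=H)w^{-\alpha-1}/K$. Taking the ratio proves the lemma. $\blacksquare$

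**Proof of Theorem 4.** *The alternative.* Fix a small $\eta'>0$ with $3\beta\eta'\le\eta$. Let $H_1<H_2$ be the smallest and largest integers $H$ with
$$
n^{1/(d+2\beta)+\eta'}\le\rho^{-H}\le n^{1/(d+2\beta)+2\eta'}.
$$
Since $\theta>0$, we have $\pi_{H_2}=o(\pi_{H_1})$. Hence some $H\in(H_1,H_2]$ satisfies
$$
\mathbb P(\tau=H)\ge\pi_{H_1}/(2H_2)\ge\rho^{\theta H}n^{-o(1)}.
$$
Take this $H$ and $y=B\rho^{-H}$. The bound in Lemma 4 is then at most $\varpi:=y^{\theta-\alpha}n^{o(1)}$.

Let $\varepsilon=\beta(M-M')y^{-\beta}$, and define $P_n=(\rho,F_n)$ by
$$
\bar F_n(z)=\bar F(z)\min\{1,(z/y)^{-\varepsilon}\}.
$$
Its tail parameters are $\alpha+\varepsilon$ and $Cy^\varepsilon\to C$. For $z\ge y$, the relative error in Condition 3 is unchanged. For $1\le z<y$, it is at most
$$
M'z^{-\beta}+\varepsilon\log(y/z)\le M'z^{-\beta}+(\varepsilon/\beta)(y/z)^\beta=Mz^{-\beta}.
$$
The likelihood ratio $\ell=f_n/f$ equals one on $[0,y]$. Above $y$ it equals $(z/y)^{-\varepsilon}\{1+\varepsilon\bar F(z)/(zf(z))\}$. Thus
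$$
0\le\ell\le1+K\varepsilon,\qquad |\ell(z)-1|\le K\varepsilon\{1+\log(z/y)\}\mathbf 1[z>y]. \tag{15}
$$
It follows that $P_n\in\mathcal P$ for large $n$. Since $F_n$ is stochastically smaller than $F$, its persistence exponent is at least $\theta$. Hence $P_n\in\mathcal P_n(d)$. The tail indices differ by at least $\varepsilon/K\ge n^{-\gamma-\eta}$.

By Lemma 2, the two values of $\log Q(1-p_n)$ differ by
$$
\frac{\varepsilon}{\alpha+\varepsilon}\Big\{\frac1\alpha\log\frac1{p_n}-\log y+O(1)\Big\}+O(p_n^{\beta_1/\alpha}).
$$
Suppose $\nu\beta_1>\alpha\gamma$. Then $\nu/\alpha>1/(d+2\beta)$. For small $\eta'$, the expression in braces diverges and the last term is $o(\varepsilon)$. This gives the separation of the quantiles.

*One excursion.* Start at any $Y_0=x\in[0,T)$, and let $R=\min\{t\ge1:Y_t<T\}$. The data up to time $R$ are equivalent to $\mathcal O=(R,Y_R)$. By monotonicity, $R\le\tau$. The likelihood ratio of $\mathcal O$ is $\mathbb E[\mathcal L\mid\mathcal O]$, where $\mathcal L=\prod_{t\le R}\ell(Z_t)$ and expectations are under $P_0$.

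Outside the event $\mathcal B=\{\max_{t\le R}Z_t>y\}$ we have $\mathcal L=1$. Lemma 4 gives $\mathbb P(\mathcal B\mid\mathcal O)\le R\varpi$. Since $Y_R<T$, every $Z_t$ with $t\le R$ is at most $T\rho^{-R}$. By (15), $|\mathcal L-1|\le K\varepsilon R^2e^{K\varepsilon R}$. The conditional Cauchy–Schwarz inequality now bounds the chi-square divergence of $\mathcal O$:
$$
\mathbb E\big(\mathbb E[\mathcal L-1\mid\mathcal O]\big)^2\le\varpi\,\mathbb E[R(\mathcal L-1)^2]\le K\varpi\varepsilon^2\,\mathbb E[R^5e^{K\varepsilon R};\mathcal B].
$$
The part of the last expectation with $R\le J$ is at most $KJ^6\bar F(y)$. The part with $R>J$ is negligible, because $\mathbb P(R>j)\le\rho^{\theta j}$ and $\varepsilon\to0$. Uniformly in $x$, the divergence is therefore at most
$$
y^{-(2\alpha+2\beta-\theta)}n^{o(1)}=o(1/n).
$$

*The whole sample.* The Kullback–Leibler divergence is bounded by the chi-square divergence. By the chain rule and Pinsker's inequality, the laws of $n$ successive excursions from a common starting point are $o(1)$ apart in total variation, uniformly in that point.

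It remains to treat the segment up to the first uncensored date. Under the quantile coupling, each innovation of $P_n$ is at most the corresponding innovation of $P_0$ and equals it for large $n$. Hence the stationary value $Y_0$ under $P_n$ converges almost surely to that under $P_0$. Since $f_n\to f$ in $L^1$ and translation is continuous in $L^1$, the law of $Y_1=\rho Y_0+Z_1$ converges in total variation. So does the law of $(Y_1,\dots,Y_k)$ for every fixed $k$. The first uncensored date is almost surely finite, so the law of the initial segment converges as well.

The sample is a function of this segment and the next $n$ excursions, which proves the total variation claim. The final statement follows by using any estimator as a test between $P_0$ and $P_n$. $\blacksquare$

**Proof of Proposition 5.** By (4), $T^{-\alpha}(\log n)^2\to0$. The bound on $\hat\rho$ in Lemma 1 remains valid as $T$ grows. By Proposition 1, with probability tending to one, $R_t\le K\log n$ for all $t\le n$ with $Y_{t-1}<T$. Fix $\epsilon>0$ and put $y=\epsilon n^\xi$.

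The dates at which the indicator in $\hat Z_t$ vanishes cause no difficulty. Indeed, $n\,\mathbb P(Y_{t-1}\ge T)\bar F(y)\to0$, and the last $K\log n$ innovations are uniformly $o_p(n^\xi)$. At the other dates, replacing $\hat\rho$ by $\rho$ turns $\hat Z_t$ into
$$
\tilde Z_t=\sum_{i=0}^{R_t}\rho^{-i}Z_{t+i},
$$
and $|\hat Z_t-\tilde Z_t|\le o_p(1)(\tilde Z_t+Y_{t-1})$ uniformly. The maxima of $Z_t$ and $Y_t$ are $O_p(n^\xi)$. It thus suffices to show that $\max_t(\tilde Z_t-Z_t)\le y$ with probability tending to one.

Take $t=0$ and $R=R_0$. Suppose $Y_{-1}<T$, $R\le K\log n$ and $\tilde Z_0-Z_0>y$. Then
$$
R\ge1,\qquad Y_0\le Z_0/(1-\rho),\qquad T\rho^{-R}>y.
$$
Fix $c\in(0,\rho/2)$, and call $Z_i$ *large* if $Z_i>c(1-\rho)T$.

Suppose none of $Z_1,\dots,Z_R$ is large. Then $Y_R-\rho^RY_0\le cT$. Since $Y_R\ge\rho T$, this gives $\rho^RY_0\ge\rho T/2$, and so $y<c\,T\rho^{-R}\le KcZ_0$. This case has probability at most $K(c/y)^\alpha$.

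Otherwise, let $i\in[1,R]$ be the first date with a large innovation. Then $T\le Y_{i-1}\le\rho^{i-1}Y_0+cT$. It follows that $Z_0\ge T\rho^{-i}/K$ and $\rho^{-i}Y_i\le KZ_0+\rho^{-i}Z_i$. Let $s$ be as in (6), and put $g(x)=\min(1,x^s)$. By (6) and the Markov property, the conditional probability of $T\rho^{-R}>y$ given the history up to $i$ is at most
$$
K\{g(Z_0/y)+g(Z_i/(\rho^iy))\}.
$$
By (4), $\mathbb Eg(Z/x)\le Kx^{-s}\log(2+x)$ for all $x>0$. In the first term we use that $Z_i$ is large, and in the second that $Z_0\ge T\rho^{-i}/K$. By independence, the contribution of the date $i$ is at most
$$
K_c\,T^{-\alpha}\{y^{-s}+\rho^{\alpha i}(\rho^iy)^{-s}\}\log n\le K_c\,T^{-\alpha}y^{-s}\log n,
$$
where $K_c$ may depend on $c$.

Since $(\alpha-s)\log n\to0$, the product $ny^{-s}$ is bounded. Summing over $i$ and $t$ bounds the total probability by $K(c/\epsilon)^\alpha+o(1)$. Letting $c\to0$ proves the claim for $\hat Z_t$.

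The claim for $\hat Y_t$ follows from
$$
|\hat Y_t-Y_t|\le K\max_{2\le l\le n}|\hat Z_l-Z_l|+K|\hat\rho-\rho|\max_{2\le l\le n}Z_l+Y_1.
$$
Order statistics are 1-Lipschitz in the maximum norm. The classical limit for the $k$ largest $Z_t$ therefore carries over to the $\hat Z_t$. $\blacksquare$

**Proof of Proposition 6.** Let $\psi=\log\lambda$ and $\Lambda_j(w)=\log\mathbb Ee^{-uY_0-wY_j}$. Define $D_j$ from $\Lambda_j$ as $\hat D_j$ is defined from $\hat\Lambda_j$. Independence gives
$$
\Lambda_j(w)=\sum_{i<j}\psi(c_iw)+\sum_{i\ge0}\psi(c_iu+c_{i+j}w). \tag{16}
$$
Decreasing functions of $Z$ are positively correlated, so $\psi(v+v')\ge\psi(v)+\psi(v')$. Since $c_i\le M\rho^i$, Lemma 1(i) gives $e^{\Lambda_j(w)}\ge n^{-o(1)}$ for $u\le w\le2(r+1)u$. Censoring changes the sample averages by at most $e^{-uT}$, and the proof of (5) applies under Condition 4. Hence
$$
\hat D_j(w)-D_j(w)=O^*(n^{-1/2}),\qquad j<J,\quad w\in\{u,2u\}. \tag{17}
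$$

Let $g_k(v)=\mathbb E[(vZ)^ke^{-vZ}]/\lambda(v)$. For $0<v\le1$, integration by parts and (4) give
$$
g_r(v)=C\alpha\Gamma(r-\alpha)v^\alpha\{1+O(v^{\beta_1})\},\qquad g_k(v)\le Kv^{\min(k,\alpha)}\log(e/v)\quad(1\le k<r).
$$
The quantity $(-v)^r\psi^{(r)}(v)$ is the $r$th cumulant of $vZ$ under the law tilted by $e^{-vZ}$. It equals $g_r(v)$ plus a linear combination of products $g_{k_1}\cdots g_{k_m}$ with $m\ge2$ and $\sum_lk_l=r$. In each product, $\sum_l\min(k_l,\alpha)\ge\alpha+1$. Therefore
$$
(-v)^r\psi^{(r)}(v)=C\alpha\Gamma(r-\alpha)v^\alpha\{1+O(v^{\beta_1}\log^r(e/v))\},\qquad 0<v\le1. \tag{18}
$$
The tilted moments of $Z$ decrease in $v$, so $|\psi^{(r)}(v)|\le K(1+v^{\alpha-r})$ for all $v>0$.

For a smooth function $g$,
$$
\sum_{l=0}^r(-1)^l\binom rlg((l+1)w)=(-w)^r\int_{[0,1]^r}g^{(r)}\big(w(1+x_1+\dots+x_r)\big)\,dx .
$$
Apply this termwise to (16). The second sum contributes at most
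$$
Kw^r\sum_{i\ge0}c_{i+j}^r\{1+(c_iu)^{\alpha-r}\}\le Kw^r\rho^{rj}.
$$
The first sums in $\Lambda_{j+1}$ and $\Lambda_j$ differ by $\psi(c_jw)$. By (18), for $j_0\le j<J$ and $w\in\{u,2u\}$,
$$
D_j(w)=C'(c_jw)^\alpha\{1+O((\log n)^K\rho^{\beta_1j})\}, \tag{19}
$$
where $C'\in[1/K,K]$ does not depend on $j$ or $w$.

At $j=j_0$, (17) and (19) show that $\tilde\alpha_{j_0}\to_p\alpha$ and $j_0^{-1}\log(1/\hat D_{j_0}(u))\to_p\alpha\log(1/\rho)$, uniformly over the class. Hence $\rho^{j_1}=n^{-1/(2\alpha+2\beta_1)+o_p(1)}$. Applying (17) and (19) at $j_1$ gives
$$
\tilde\alpha_{j_1}-\alpha=O^*\big(\rho^{\beta_1j_1}+n^{-1/2}\rho^{-\alpha j_1}\big)=O^*\big(n^{-\beta_1/(2\alpha+2\beta_1)}\big).\qquad\blacksquare
$$
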